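# Lower Bounds for Exact Edge-Cost Clustering of Weighted Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider splitting $n$ weighted points of $\mathbb R^d$ into two clusters so as to minimize the weighted sum of squared intracluster distances. Schulman solved this problem in time $O(n^{d+1})$ by trying every partition by a sphere. He asked whether one can profit from the fact that locally optimal clusters essentially form an antichain.

We show that for every fixed $d\ge3$ the exponent cannot be lowered in this way. Balls can cut an antichain of $n^{d+1-o(1)}$ subsets from $n$ points, and a weighted set can have $n^{d+1-o(1)}$ locally optimal partitions. Moreover, any exact algorithm for weighted sets with exponent below $d+1$ would detect large hypercliques in $k$-uniform hypergraphs with a saving in the exponent that is independent of $k$. For $d=2$ we obtain antichains of size $\Omega(n^{5/2})$.

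The construction superposes many scales. Each scale is held rigid by six directions in a Lorentz space, and an algebraic conjugation lets the scales share their points.

## Contents

1. Introduction
2. Charge systems
3. The case $d=3$
4. The cases $d>3$ and $d=2$
5. Arbitrary exact algorithms
6. Discussion
7. Appendix: numbers of logarithmic length

# 1 Introduction

Let $T$ be a set of $n$ points in $\mathbb R^d$ with positive weights $w_p$, where $d$ is fixed. The cost of a cluster $S\subseteq T$ is

$$\phi(S)=\sum_{\{p,q\}\subseteq S}w_pw_q|p-q|^2,$$

and the cost of a partition is the sum of the costs of its two clusters. The distance between two partitions is the least number of points that must be moved to turn one into the other. Following Schulman [15], a partition is *$j$-stable* if no partition within distance $j$ is cheaper. We call it *strictly $j$-stable* if all other partitions within distance $j$ are more expensive.

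Schulman showed that a 2-stable partition is separated by a sphere, and obtained an $O(n^{d+1})$ algorithm by examining all sphere partitions. He also showed that stable clusters are essentially never nested. In §3.4 of [15] he asked whether this can speed up an algorithm that examines all potentially 2-stable partitions. The first requirement would be a better bound on the size of an antichain of sets cut out by spheres.

There is good reason to expect a polynomial gain. On the line there are about $n^2/2$ intervals, but an antichain has at most $n$. In any dimension, the sets of one fixed cardinality cut out by balls number $O(n^{d+1-c_d})$ with $c_d>0$. This follows from the bounds on $k$-sets [1, 16] after lifting to $\mathbb R^{d+1}$.

We show that for $d\ge 3$ there is no polynomial gain. Balls can cut out an antichain of size $n^{d+1-o(1)}$. The largest possible number of strictly $j$-stable partitions of a weighted set is $(n/j)^{d+1-o(1)}$ as $n/j\to\infty$, and the partitions we construct are cheaper than all others (Theorem 13). We know of no earlier lower bound, for either quantity, with an exponent above $d$. In the plane we give antichains of size $\Omega(n^{5/2})$ (Proposition 14). These results are unconditional.

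An algorithm need not list the stable partitions, so we also give a reduction (Theorem 15). For $d\ge3$, an exact algorithm for weighted sets with exponent below $d+1$ would speed up hyperclique detection by a power that does not deteriorate with the uniformity of the hypergraph. The savings of the recent hyperclique algorithms [5, 7] do depend on the uniformity.

The statements about antichains do not involve weights. The statements about clustering are for the weighted problem as formulated in [15], and use weights of widely varying size.

The construction is easiest to describe after grouping points that nearly coincide. We begin with this.

# 2 Charge systems

Work over an ordered field, and fix an element $\varepsilon>0$. On vectors $(a,b,x)$, where $x$ has $d-1$ coordinates, consider the Lorentz form

$$Q(a,b,x)=|x|^2-ab/\varepsilon,$$

with bilinear form $\langle\cdot,\cdot\rangle$. A *site* is a vector $f$ with $Q(f)=0$ and first coordinate $a_f>0$. As in the classical model of inversive geometry, we can write $f=a_f(1,\varepsilon|p_f|^2,p_f)$, and then

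$$\langle f,g\rangle=-\tfrac12a_fa_g|p_f-p_g|^2. \tag{1}$$

**Definition 1** A *$d$-system* is a finite list of sites, with repetitions allowed. Each site $f$ has a finite set $\Omega_f$ of scalars, called *charges*, and a function $c_f$ on $\Omega_f$. We require $c_f$ to be strictly convex, meaning that its slopes between consecutive charges strictly increase. The *size* of the system is $\sum_f|\Omega_f|$. A *state* is an element $z\in\prod_f\Omega_f$, and its *energy* is

$$E(z)=\sum_fc_f(z_f)-\tfrac12Q\Big(\sum_fz_ff\Big).$$

A *ground state* is a state of least energy. The system is *separated* if any two ground states differ at two or more sites.

**Lemma 2** *Given a real $d$-system of size $n_0$, there is $g_0>0$ such that for all large $L$ there are a weighted multiset $T_L$ of at most $n_0+2$ points in $\mathbb R^d$, a constant $C_L$, and partitions $\Pi(z)$ indexed by the states, with these properties.*

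*(a) $\Pi(z)$ costs $C_L+E(z)+O(L^{-2})$.*

*(b) Every partition not of this form costs at least $C_L+\min E+g_0$.*

*(c) If $z,z'$ differ at two or more sites, then $\Pi(z),\Pi(z')$ are at distance at least 2.*

**Proof:** Rescale sites and charges so that every $a_f=1$. Let the charges of $f$ be $z^0<z^1<\cdots$, and let $c'_i$ be the slope of $c_f$ between $z^{i-1}$ and $z^i$. For each $i\ge1$ create a point with weight $w_i=(z^i-z^{i-1})/2$ and a variable sign $\sigma_i=\pm1$. In the formula for $E$, substitute

$$z_f=z^0+\sum_iw_i(1+\sigma_i),\qquad c_f=c_f(z^0)+\sum_ic'_iw_i(1+\sigma_i).$$

This defines a function $\tilde E(\sigma)$. The states correspond to the sign vectors in which, at every site, the plus signs precede the minus signs. On these, $\tilde E=E$.

Since $Q(f)=0$, the function $\tilde E$ is affine in the signs at $f$. The coefficient of $\sigma_i$ is $w_i(c_i'-y)$, where $y$ depends only on the other sites. If $\sigma_i=-1$ and $\sigma_{i+1}=1$, then reversing one of these two signs lowers $\tilde E$ by at least $\min(w_i,w_{i+1})(c'_{i+1}-c'_i)>0$. So every sign vector that is not a state has $\tilde E>\min E$.

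Write $f(q)$ for the site of the point $q$. By (1), there are numbers $\tau_q$ such that

$$\tilde E(\sigma)=\text{const}+\sum_qw_q\tau_q\sigma_q+\tfrac12\sum_{\{q,q'\}}w_qw_{q'}\sigma_q\sigma_{q'}|p_{f(q)}-p_{f(q')}|^2 .$$

Place $q$ at $(p_{f(q)},-\tau_q/(2L))\in\mathbb R^d$, and add two *anchors* of weight $L$ at $(0,\pm1)$.

A partition that keeps the anchors together costs at least $4L^2$, whereas all other partitions cost $O(L)$. Encode a partition that separates the anchors by signs, giving the anchor $(0,1)$ the sign $+1$. A pair of points is charged with the factor $(1+\sigma_q\sigma_{q'})/2$. The two anchors therefore contribute $\sum_q w_q\tau_q\sigma_q$ plus a constant, and the total cost is $C_L+\tilde E(\sigma)+O(L^{-2})$. This proves (a) and (b).

In (c), the two sign vectors disagree on at least two points and agree on the two anchors. □

**Proposition 3** *Suppose a separated real $d$-system of size $n_0$ has $N$ ground states, and let $n\ge j(n_0+2)$. Then some weighted set of $n$ distinct points in $\mathbb R^d$ has $N$ strictly $j$-stable partitions, which are cheaper than all its other partitions.*

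**Proof:** Call $\Pi(z)$ *good* if $z$ is a ground state, and subtract $C_L+\min E$ from all costs. As $L\to\infty$, good partitions cost $o(1)$, and the others cost at least some fixed $g_1>0$.

Split each point into at least $j$ coincident copies of equal weight, making $n$ copies in all. The cost of a partition of the copies equals the expected cost of a random partition of $T_L$, in which each point independently follows a random one of its copies.

Suppose the copies of some point are divided. That point takes each side with probability at least $1/n$. Whatever the other points do, at most one of its two choices is good, by Lemma 2(c). So the cost is at least $g_1/n-o(1)$.

For large $L$ the good partitions are therefore cheaper than all others. They are now at mutual distance at least $2j$, so they are strictly $j$-stable. A small perturbation makes the points distinct and preserves these strict inequalities. □

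The next statement is the strict form of Proposition 7 and Corollary 11 of [15].

**Proposition 4** *Choose from each strictly 1-stable partition a cluster having at least half the total weight. These clusters are cut out by balls and form an antichain.*

**Proof:** Let $F_S(p)=\sum_{q\in S}w_q|p-q|^2-\sum_{q\notin S}w_q|p-q|^2$. Strict 1-stability says that $F_S<0$ on $S$ and $F_S>0$ on $T-S$. For the chosen cluster, $\{F_S<0\}$ is a ball or a halfspace, and a halfspace can be replaced by a large ball. If $S\subset R$ and $p\in R-S$, then $F_R(p)\ge F_S(p)>0$, a contradiction. □

# 3 The case $d=3$

## 3.1 Preliminaries and related literature

Separation of optimal clusters by spheres was studied in [4, 9, 15]. For approximation see [10], and for the hardness of local search in unbounded dimension see [12].

The closest earlier result is that of Pinchasi and Rote [14], who showed that halfplanes can cut out an antichain of size $n^{2-o(1)}$. They deduced this from the long monotone paths in line arrangements of Balogh, Regev, Smyth, Steiger and Szegedy [2]. From the constructions of such paths [2, 13] we take the plan of nesting many scales, with the copies of a fine structure sharing their lines. We also use progressions of polynomials that are nearly invariant under multiplication by a transcendental, as did Konyagin and Łaba [11].

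Two difficulties are new here. All our directions must lie on the cone $Q=0$, and the sets must be minima of an energy, rather than merely incomparable.

The plan is as follows. There are $s$ levels, each offering about $M^4$ choices and having six sites. A site distinguishes all the choices at its own level and ignores later levels. It sees only about $M$ values at each earlier level. This gives $M^{4s}$ ground states in size about $M^{s+3}$.

We work with infinitesimals and return to the reals at the end. Fix $s'>s$. Order the field $\mathbb F_0=\mathbb Q(h_1,\dots,h_{s'})$ so that $h_i$ exceeds every element of $\mathbb Q(h_{i+1},\dots,h_{s'})$. Form the Laurent series fields

$$\mathbb F=\mathbb F_0((\varepsilon)),\qquad \mathbb K=\mathbb F((\kappa)),$$

where $\varepsilon$ is a positive infinitesimal over $\mathbb F_0$, and $\kappa$ is one over $\mathbb F$.

Write $x\ll y$ if $N|x|<|y|$ for every integer $N$, and $x\sim y$ if $x-y\ll y$. Every nonzero $x\in\mathbb K$ satisfies $x\sim r\mu$ for a rational $r$ and a unique Laurent monomial $\mu$ in the variables, its *leading monomial*. Distinct monomials are comparable under $\ll$. The *$\varepsilon$-order* and *$\kappa$-order* of $x$ are the exponents of $\varepsilon$ and $\kappa$ in $\mu$.

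*Conjugation*, written $x\mapsto\bar x$, is the automorphism of $\mathbb F$ that replaces every $h_i$ by $1/h_i$ in each coefficient. It preserves $\varepsilon$-orders, but not the ordering of the field.

## 3.2 Sites and digits

For $a,b,\alpha,\beta\in\mathbb F$ put

$$[a,b]^\pm=(a,b,\pm\bar a,\pm\bar b),\qquad v(\alpha,\beta)=(-2\varepsilon\beta,-2\varepsilon\alpha,\bar\alpha,\bar\beta).$$

Then

$$\langle[a,b]^\pm,v(\alpha,\beta)\rangle=(a\alpha+b\beta)\pm\overline{(a\alpha+b\beta)}. \tag{2}$$

This identity is the source of the saving: the four coordinates of $v$ are seen only through one symmetric or antisymmetric element.

We have $Q([a,b]^\pm)=0$ exactly when $ab=\varepsilon(\bar a^2+\bar b^2)$. For $h=h_i$, let $\theta=\theta_i\in\mathbb Z[h^{\pm1}][[\varepsilon^2]]$ be the solution of

$$\theta=h^3+\varepsilon^2h\bar\theta^2,$$

whose coefficients are determined recursively. This equation and its conjugate show that the following six vectors are sites:

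$$A^\pm=[h^{-1},\varepsilon\theta]^\pm,\quad A^0=[h,\varepsilon\bar\theta]^+,\quad B^\pm=[\varepsilon\theta,h^{-1}]^\pm,\quad B^0=[\varepsilon\bar\theta,h]^+ .$$

To leading order in $\varepsilon$, coordinate by coordinate, they are

$$\begin{aligned}A^\pm&:\ (h^{-1},\ \varepsilon h^3,\ \pm h,\ \pm\varepsilon h^{-3}),&\qquad A^0&:\ (h,\ \varepsilon h^{-3},\ h^{-1},\ \varepsilon h^3),\\ B^\pm&:\ (\varepsilon h^3,\ h^{-1},\ \pm\varepsilon h^{-3},\ \pm h),& B^0&:\ (\varepsilon h^{-3},\ h,\ \varepsilon h^3,\ h^{-1}).\end{aligned}\tag{3}$$

The isometry $(a,b,x_1,x_2)\mapsto(b,a,x_2,x_1)$ exchanges $A$ with $B$, and $\alpha$ with $\beta$.

For $1\le l\le s$, the sites of *level* $l$ are the six formed with $h_l$. We also allow any finite list of further sites with coordinates in $\mathbb F$. These are called *passive* and have level $s+1$. They are needed only in Section 5.

For each $l\le s$ fix a finite dimensional $\mathbb Q$-space

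$$V_l\subset\mathbb Q[h_{l+1}^{\pm1},\dots,h_{s'}^{\pm1}][[\varepsilon^2]],$$

to be specified in Section 3.6. Choose a basis whose elements $\xi$ have distinct leading monomials, and whose conjugates $\bar\xi$ also have distinct leading monomials.

Such a basis exists. The first property is obtained by elimination. If two conjugates then share a leading monomial, cancel it by subtracting a rational multiple of the basis element of smaller magnitude from the other one. This preserves the first property and lowers the leading monomial of one conjugate. The process stops, because a finite dimensional space has only finitely many leading monomials.

Each basis element $\xi$ gives two *digits* of level $l$: the $A$-digit $v(\xi,0)$ and the $B$-digit $v(0,\varepsilon\xi)$. The *order* of the digit is the $\varepsilon$-order of $\xi$ or of $\varepsilon\xi$ respectively. It is even for $A$-digits and odd for $B$-digits.

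Within its level, a digit is *native* to the three sites with its letter and *foreign* to the other three. The *owner* $o(e)$ of a digit $e$ is $A^+$ or $B^+$, according to its letter.

## 3.3 A single level

Fix $l\le s$ and write $h=h_l$. In this section $f$ ranges over the sites of level $l$, the letter $g$ over all sites of later levels, and $e$ over the digits of level $l$. Put $Y_f(e)=\langle f,e\rangle$.

**Lemma 5** *There are $Z_f(e)\in\mathbb F[\kappa]$ such that*

$$\sum_fZ_f(e)f+\kappa\sum_g\langle g,e\rangle g=e, \tag{4}$$

*and such that for $e=v(\xi,0)$ the following values hold up to $\sim$:*

| $f$ | $A^\pm$ | $A^0$ | $B^\pm$ | $B^0$ |
|---|---|---|---|---|
| $Y_f(e)$ | $\pm h\bar\xi$ | $h\xi$ | $\varepsilon h^3\xi$ | $\varepsilon h^3\bar\xi$ |
| $Z_f(e)$ | $\pm\frac12h^{-1}\bar\xi$ | $2h^{-5}\xi$ | $\varepsilon\xi$ | $\varepsilon h^{-4}\bar\xi$ |

*For $e=v(0,\varepsilon\xi)$, exchange $A$ with $B$ and replace $\xi$ by $\varepsilon\xi$.*

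**Proof:** By symmetry we may take $e=v(\xi,0)=(0,-2\varepsilon\xi,\bar\xi,0)$. The elements $\xi$ and $\bar\xi$ have the same $\varepsilon$-order $t$ and involve only variables after $h_l$. Hence $h^{-1}\ll\xi/\bar\xi\ll h$, and the first row follows from (2).

For the second row, set

$$Z_{A^\pm}=\sigma\pm\rho,\qquad Z_{A^0}=\omega,\qquad Z_{B^\pm}=\varepsilon(\xi\pm\tau),\qquad Z_{B^0}=\varepsilon h^{-4}\bar\xi .$$

Then (4) is a system of four linear equations in $\sigma,\rho,\omega,\tau$. Divide its second and fourth equations by $\varepsilon$. If we omit the $\kappa$ term and reduce the coefficients modulo $\varepsilon$, it becomes, by (3),

$$\begin{aligned}2h^{-1}\sigma+h\omega&=0,\\ 2h^3\sigma+h^{-3}\omega&=-2\xi-2h^{-1}\xi-h^{-3}\bar\xi,\\ 2h\rho+h^{-1}\omega&=\bar\xi,\\ 2h^{-3}\rho+h^3\omega+2h\tau&=-h^{-5}\bar\xi .\end{aligned}$$

This system is nonsingular over $\mathbb F_0$, and its solution satisfies

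$$\sigma\sim-h^{-3}\xi,\qquad \omega\sim2h^{-5}\xi,\qquad \rho\sim\tfrac12h^{-1}\bar\xi,\qquad \tau\sim-h^{-3}\xi.$$

The exact system is therefore nonsingular too. Its solution differs from this one by terms of $\varepsilon$-order greater than $t$ and by elements of $\kappa\mathbb F$. Neither affects the estimates. □

Say that a quantity has *type* $\varepsilon^th^k$ if its leading monomial is $\varepsilon^th^k$ times a monomial in $h_{l+1},\dots,h_{s'}$. By Lemma 5, the pair $(Y_f(e),Z_f(e))$ has the following types.

| $f$ | $e$ native | $e$ foreign |
|---|---|---|
| $A^\pm,\ B^\pm$ | $\varepsilon^t(h,\ h^{-1})$ | $\varepsilon^t(h^3,\ 1)$ |
| $A^0,\ B^0$ | $\varepsilon^t(h,\ h^{-5})$ | $\varepsilon^t(h^3,\ h^{-4})$ |

Here $t$ is the order of $e$ if $e$ is native, and one more than that if $e$ is foreign. So $t$ is even at $A$-sites and odd at $B$-sites.

Put $K_f(e)=Y_f(e)Z_f(e)$. The two tables give three facts.

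**(i)** $0<K_f(e)<2K_{o(e)}(e)$ for all $f$ and $e$.

**(ii)** Each $f$ has a total order $\succ_f$ on the digits such that $e\succ_fe'$ implies both $Y_f(e)\gg Y_f(e')$ and $Z_f(e)\gg Z_f(e')$. To obtain it, sort first by increasing $t$, then put foreign before native, and finally sort by the leading monomial of $\xi$ or $\bar\xi$, whichever appears in the first table.

**(iii)** Any two distinct digits can be named $e,e'$ so that $e\succ_{o(e')}e'$. This is clear if they have the same owner. Otherwise their orders have different parity, and we let $e$ be the one of smaller order.

For an integer vector $u=(u_e)$ put

$$v(u)=\sum_eu_ee,\qquad Y_f(u)=\sum_eu_eY_f(e),\qquad Z_f(u)=\sum_eu_eZ_f(e).$$

**Lemma 6** *There are quadratic forms $C_f$, with coefficients in $\mathbb F[\kappa]$, such that*

$$\sum_fC_f(u)=\tfrac12\sum_fY_f(u)Z_f(u), \tag{5}$$

*and such that for all integer vectors $u\ne u'$,*

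$$C_f(u')-C_f(u)-Y_f(u)Z_f(u'-u)\ \sim\ \tfrac12Y_f(u'-u)Z_f(u'-u)>0. \tag{6}$$

**Proof:** Set

$$C_f(u)=\tfrac12\sum_eK_f(e)u_e^2+\sum_{e\succ_fe'}\big(Y_f(e)Z_f(e')+D_f(e,e')\big)u_eu_{e'} .$$

The corrections $D$ are defined as follows. For each pair of digits, named as in (iii), let

$$D_{o(e')}(e,e')=\sum_{f:\ e'\succ_fe}\big(Y_f(e)Z_f(e')-Y_f(e')Z_f(e)\big).$$

All other corrections are zero. By (ii), each product in this sum is $\ll K_f(e')$. By (i), it follows that $D_f(e,e')\ll K_f(e')$ in every case.

The coefficient of $u_eu_{e'}$ in $\sum_fC_f$ is now $\sum_fY_f(e)Z_f(e')$. By (4) this equals $\langle e,e'\rangle-\kappa\sum_g\langle g,e\rangle\langle g,e'\rangle$, which is symmetric in $e$ and $e'$. This proves (5).

For (6), let $e$ be the first digit, in the order $\succ_f$, at which $u$ and $u'$ differ. Both $C_f(u')-C_f(u)$ and $Y_f(u)Z_f(u'-u)$ contain the term

$$\sum_{e_0\succ_fe}u_{e_0}Y_f(e_0)\cdot Z_f(u'-u),$$

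which cancels. Up to terms $\ll K_f(e)$, what remains on the left of (6) is

$$\tfrac12K_f(e)(u_e'^2-u_e^2)-K_f(e)u_e(u'_e-u_e)=\tfrac12K_f(e)(u'_e-u_e)^2 .$$

The right side of (6) has the same leading term. □

## 3.4 Superposition of the levels

A *label* for a site $f$ of level $l$ is a tuple $\lambda=(\eta_1,\dots,\eta_{l-1};u)$. The *readings* $\eta_i$ are arbitrary elements of $\mathbb F$, and $u$ is an integer vector indexed by the digits of level $l$. With $\eta=\sum_{i<l}\kappa^{2i}\eta_i$, define

$$\begin{aligned}y_f(\lambda)&=\eta+\kappa^{2l}Y_f(u),\\ z_f(\lambda)&=\kappa\eta+\kappa^{2l}Z_f(u),\\ c_f(\lambda)&=\tfrac12\kappa\eta^2+\kappa^{2l}\eta Z_f(u)+\kappa^{4l}C_f(u).\end{aligned}\tag{7}$$

A passive site has no digits, so for it $z_f=\kappa\eta$ and $c_f=z_f^2/(2\kappa)$.

For two labels $\lambda\ne\lambda'$, let $\Delta$ denote the value at $\lambda'$ minus the value at $\lambda$. Their *depth* is the first $i$ with $\eta_i\ne\eta'_i$, or $l$ if all readings agree.

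**Lemma 7** *At depth $i$, the $\kappa$-order of $\Delta y_f$ is $2i$. The $\kappa$-order of $\Delta z_f$ is $2i+1$ if $i<l$, and $2i$ if $i=l$. Moreover,*

$$\Delta c_f-y_f(\lambda)\Delta z_f\ \sim\ \tfrac12\Delta y_f\Delta z_f>0. \tag{8}$$

**Proof:** The orders are read from (7). The left side of (8) equals

$$\tfrac12\kappa(\Delta\eta)^2+\kappa^{2l}\Delta\eta\,\big(Z_f(u')-\kappa Y_f(u)\big)+\kappa^{4l}\big(C_f(u')-C_f(u)-Y_f(u)Z_f(u'-u)\big).$$

If $i<l$, the first term has $\kappa$-order $4i+1$ and the others have $\kappa$-order at least $4i+2$. If $i=l$, only the last term remains, and (6) applies. □

Thus distinct labels have distinct charges $z_f$. Regarded as a function of the charge, $c_f$ has a strictly supporting line at every point. So it is strictly convex on any finite set of labels.

Let $\mathbf u=(u_1,\dots,u_s)$ consist of one integer vector for each level. Put $v_l=v(u_l)$ and $\mathbf v=\sum_l\kappa^{2l}v_l$. The label *prescribed* by $\mathbf u$ at a site $f$ of level $l$ is

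$$\lambda_f(\mathbf u)=(\langle f,v_1\rangle,\dots,\langle f,v_{l-1}\rangle;\ u_l).$$

For the prescribed labels we have

$$\sum_fz_ff=\mathbf v,\qquad \sum_fc_f=\tfrac12Q(\mathbf v), \tag{9}$$

where the sums now run over all sites.

The first identity is (4), summed over the digits. For the second, expand (7), and again let $f$ range over level $l$ and $g$ over later levels. For $i<l$, the terms bilinear in $u_i$ and $u_l$ are $\kappa^{2i+2l}$ times

$$\sum_f\langle f,v_i\rangle Z_f(u_l)+\kappa\sum_g\langle g,v_i\rangle\langle g,v_l\rangle,$$

which equals $\langle v_i,v_l\rangle$ by (4). The terms quadratic in $u_l$ are $\kappa^{4l}$ times

$$\sum_fC_f(u_l)+\tfrac\kappa2\sum_g\langle g,v_l\rangle^2,$$

which equals $\frac12Q(v_l)$ by (5) and (4).

By (9), every prescribed state has energy zero.

## 3.5 All other states have positive energy

**Proposition 8** *Give each site an arbitrary label. Unless the labels are those prescribed by some $\mathbf u$, the energy is positive and $\gg\kappa^{4s+2}$.*

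**Proof:** Define $\mathbf u$ by taking the entry for each digit from the label of its owner. Call a site *wrong* if its label is not $\lambda_f(\mathbf u)$. Let $\Delta$ denote the actual value minus the prescribed one. By (9) and $Q(f)=0$,

$$E=\sum_f\big(\Delta c_f-\langle f,\mathbf v\rangle\Delta z_f\big)-\sum_{\{f,g\}}\langle f,g\rangle\Delta z_f\Delta z_g. \tag{10}$$

Only wrong sites contribute to either sum.

For $f$ of level $l$, the difference $\langle f,\mathbf v\rangle-y_f(\lambda_f(\mathbf u))$ is divisible by $\kappa^{2l+2}$. By Lemma 7, the term of a wrong site $f$ in the first sum is therefore $\sim\frac12\Delta y_f\Delta z_f$. It is positive and has $\kappa$-order at most $4s+1$.

It suffices to show that any two wrong sites can be named $f,g$ so that

$$\langle f,g\rangle\Delta z_g\ll\Delta y_f. \tag{11}$$

Each term of the second sum in (10) is then negligible against a term of the first.

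If the depths differ, let $g$ have the greater depth. If both depths equal $l$ and one of the sites has a level later than $l$, let that site be $g$. In both cases (11) follows by comparing $\kappa$-orders, since $\langle f,g\rangle\in\mathbb F$.

There remain two sites of the same level $l$, both with correct readings. Divide $\Delta y$ and $\Delta z$ by $\kappa^{2l}$. Then $(\Delta y_f,\Delta z_f)$ has the type listed in Section 3.3 for the first digit, in the order $\succ_f$, at which $f$ is wrong. Let $t_f$ be its exponent of $\varepsilon$, and define $t_g$ likewise.

*Different letters.* The exponents have different parity, so name the sites with $t_f<t_g$. By symmetry let $f$ be an $A$-site. By (3), $\langle f,g\rangle\sim-a_fb_g/(2\varepsilon)$, where $b_g$ is the second coordinate of $g$. The type of $a_f$ is at most $h$. The type of $b_g\Delta z_g$ is at most $\varepsilon^{t_g}h^{-1}$ for $g=B^\pm$, and at most $\varepsilon^{t_g}h^{-3}$ for $g=B^0$. So the left side of (11) has type at most $\varepsilon^{t_f}$, while the right side has type at least $\varepsilon^{t_f}h$.

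*The same letter*, say $A$. By (3),

$$\langle A^+,A^-\rangle\sim-2h^2,\qquad\langle A^\pm,A^0\rangle\sim-\tfrac12h^4 .$$

If the exponents differ, name the sites with $t_f<t_g$, and (11) follows from the $\varepsilon$-orders. Suppose both exponents equal $t$.

- If one site is $A^0$, let it be $g$. The left side of (11) has type at most $\varepsilon^th^4h^{-4}$, and the right side has type at least $\varepsilon^th$.
- Otherwise let $f=A^+$ and $g=A^-$. By the choice of $\mathbf u$, the site $A^+$ can be wrong only at foreign digits. So the right side has type $\varepsilon^th^3$, and the left side has type at most $\varepsilon^th^2$. □

## 3.6 Few charges are needed

We now choose the spaces $V_l$. Fix $0<\delta<1$ and an integer $d\ge3$. In this section $d=3$; larger values will be used in Section 5.

Let $J_l$ be a nonempty subset of $\{l+1,\dots,s'\}$. Let $V_l(D)$ be the rational span of all products of at most $D$ factors taken from

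$$\{\varepsilon^2\}\cup\{h_i,\ h_i^{-1},\ \theta_i,\ \bar\theta_i\ :\ i\in J_l\}.$$

This space is the direct sum of its subspaces $V_l^\pm(D)$, on which $\bar x=\pm x$.

**Lemma 9** *There is a $D_l$ such that, with $r_l=\dim V_l(D_l)$,*

$$\dim V_l^\pm(D_l+d)\le(1+\delta)r_l/2,\qquad \dim V_l^+(D_l)\ge(1-\delta)r_l/2 .$$

**Proof:** The dimension of $V_l(D)$ is bounded by a polynomial in $D$. Hence some $D_l$ satisfies $\dim V_l(D_l+d+1)\le(1+\delta)r_l$.

For $i\in J_l$, multiplication by $h_i-h_i^{-1}$ maps $V_l^\pm(D)$ injectively into $V_l^\mp(D+1)$. Therefore $2\dim V_l^\pm(D)\le\dim V_l(D+1)$, which gives the first inequality. The second follows by subtracting the bound on $\dim V_l^-(D_l)$ from $r_l$. □

Put $V_l=V_l(D_l)$. Everything so far is independent of the size parameter $M$, which we now introduce.

Let $m_l=\lceil M^{2/r_l}\rceil$, and let $U_l$ be the set of vectors with entries in $\{1,\dots,m_l\}$ indexed by the $2r_l$ digits of level $l$. Then $M^4\le|U_l|=O(M^4)$.

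Let $f$ be one of the six sites formed with $h_i$, where $i\in J_l$. By (2), all values $\langle f,v(u)\rangle$ with $u\in U_l$ lie in one of the spaces $V_l^\pm(D_l+2)$ or $\varepsilon V_l^\pm(D_l+1)$. So $u\mapsto\langle f,v(u)\rangle$ is a fixed $\mathbb Q$-linear map of rank at most $(1+\delta)r_l/2$. In a suitable basis its values on $U_l$ have integer coordinates of size $O(m_l)$. Hence

$$\big|\{\langle f,v(u)\rangle:u\in U_l\}\big|=O(M^{1+\delta}). \tag{12}$$

**Theorem 10** *For every $\delta'>0$ and all large $n$, there is a separated real 3-system of size at most $n$ with at least $n^{4-\delta'}$ ground states.*

**Proof:** Take $s'=s+1$ and $J_l=\{l+1,\dots,s+1\}$, with no passive sites. Give each site the charges of the labels prescribed by the vectors $\mathbf u\in\prod_lU_l$. By (12), the size is $O(M^{(1+\delta)s+3})$.

By (9) and Proposition 8, the ground states are exactly the prescribed states. There are at least $M^{4s}$ of them, and any two differ at all six sites of some level.

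For a given $M$, these properties form a finite list of polynomial equations and inequalities in $\varepsilon$, the sites, the charges and the costs. They are satisfied in the real closure of $\mathbb K$. By Tarski's transfer principle [3], they can also be satisfied in $\mathbb R$.

Finally, take $\delta$ small, $s$ large, and $M$ as large as the size bound $n$ allows. □

**Note 11** Conjugating the equation $Q(f)=0$ shows that the sites of Section 3.2 also lie on a second quadric, $x_1x_2=\varepsilon(a^2+b^2)$. They therefore lie on a quartic curve, which has room for arbitrarily many levels. For $d=2$, two distinct nondegenerate conics would share at most four points. This indicates why the method stops at $d=3$.

# 4 The cases $d>3$ and $d=2$

Each further dimension supplies one more free parameter. The numbers $\mu_f$ and the function $\psi$ below are needed only in Section 5.

**Lemma 12** *Take a real $d$-system, a finite set $\Gamma\subset\mathbb R$, a function $\psi$ on $\Gamma$, and a real number $\mu_f$ for each site. For large $L$ there is a $(d+1)$-system with two additional sites, whose states are the triples $(z,\gamma,\gamma')$ with $\gamma,\gamma'\in\Gamma$. Its energy is $L^2(\gamma-\gamma')^2+O(L)$ in general. For $\gamma=\gamma'$ it is*

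$$E(z)-\gamma\sum_f\mu_fz_f+\psi(\gamma)+O(L^{-2}).$$

*The last error term is absent if all $\mu_f=0$.*

**Proof:** Give each old site the new coordinate $\mu_f/(2L)$. Add $\varepsilon\mu_f^2/(4L^2a_f)$ to its second coordinate, so that it remains a site.

Let $\mathbf e$ be the new unit vector, and let $\mathbf t=(1,\varepsilon,0,\dots,0)$, so that $Q(\mathbf t)=-1$. Add the site $\mathbf t+\mathbf e$, with charges $L\gamma$ and costs $L^2\gamma^2+\psi(\gamma)$. Add the site $\mathbf t-\mathbf e$, with charges $-L\gamma'$ and costs $L^2\gamma'^2$. For large $L$ both cost functions are strictly convex.

The new sites contribute $L(\gamma-\gamma')\mathbf t+L(\gamma+\gamma')\mathbf e$ to the vector inside $Q$. Expanding gives both formulas. □

**Theorem 13** *Fix $d\ge3$ and $\delta>0$.*

*(a) If $j\ge1$ and $n/j$ is sufficiently large, some weighted set of $n$ points in $\mathbb R^d$ has a family of at least $(n/j)^{d+1-\delta}$ strictly $j$-stable partitions, which are cheaper than all its other partitions. No weighted set has more than $O((n/j)^{d+1})$ strictly $j$-stable partitions.*

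*(b) For all large $n$, there are $n$ points in $\mathbb R^d$ from which balls cut an antichain of at least $n^{d+1-\delta}$ subsets.*

**Proof:** Start from the system of Theorem 10, of size at most $n_0$. Apply Lemma 12 a total of $d-3$ times, with $\Gamma=\{1,\dots,n_0\}$, $\mu=0$ and $\psi=0$. The result is a separated $d$-system of size $O(n_0)$ with at least $n_0^{d+1-\delta/2}$ ground states. Proposition 3 gives the lower bound in (a), and Proposition 4 then gives (b).

For the upper bound, note that distinct strictly $j$-stable partitions are at distance greater than $j$. By Proposition 4 they are represented by sets cut out by balls, and balls have VC dimension $d+1$. Haussler's packing theorem [8] states that a family of subsets of an $n$-set, of fixed VC dimension $D$ and with pairwise symmetric differences at least $j$, has $O((n/j)^D)$ members. □

In the plane, two levels can still be built by hand.

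**Proposition 14** *Discs can cut an antichain of size $\Omega(n^{5/2})$ from $n$ points in the plane.*

**Proof:** Fix $M$, and then a small real $\epsilon>0$. Let $u_1,u_2,u_3,k_1,k_2\in\{1,\dots,M\}$, and put $k_3=-k_1-k_2$. Consider the $M^5$ polynomials $P$ of degree at most 2 defined by

$$P(i)=\epsilon^iu_i+\epsilon^5k_i\qquad(i=1,2,3).$$

Put $x_1=5/2$, $x_2=4$ and $x_3=(2+2\epsilon)/(1+2\epsilon)$. Lagrange interpolation gives

$$\begin{aligned}P(x_1)&=-\tfrac18\epsilon u_1+O(\epsilon^2),\\ P(x_2)&=\epsilon u_1-3\epsilon^2u_2+O(\epsilon^3),\\ P(x_3)&=(x_3-1)(3-x_3)\,\epsilon^2(u_1+u_2)-\epsilon^4u_3+O(\epsilon^5).\end{aligned}$$

On each of the vertical lines $x=1,2,3$, the graphs take $O(M^2)$ values. Put a point between every two consecutive values. On the lines $x=x_1,x_2,x_3$, the values fall into $O(M^2)$ tight groups, indexed respectively by $u_1$, by $(u_1,u_2)$ and by $(u_1+u_2,u_3)$. Put a point between every two consecutive groups.

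Suppose two polynomials first differ in $u_i$. Then their graphs are separated by points on both $x=i$ and $x=x_i$, in opposite orders. If their $u$'s all agree, the same happens on two of the lines $x=1,2,3$, because $\sum k_i=0$. So the sets of points below the graphs form an antichain of size $M^5$ on $O(M^2)$ points.

To obtain discs, map $(x,y)$ to $(x,Y)$, where $Y=\tau(y-x^2)$ and $\tau>0$. The condition $y<P(x)$ becomes $Y/\tau+ax^2+bx+c<0$, with $a>0$ since $\epsilon$ is small. For small $\tau$, adding $aY^2$ changes no sign at our points. The resulting inequality defines a disc. □

Pinchasi and Rote [14] proved an $O(n^2)$ bound for antichains whose *convex hulls* behave as pseudo-discs. Proposition 14 shows that this bound does not extend to the subsets cut out by discs.

# 5 Arbitrary exact algorithms

In the *$(s,k)$-hyperclique problem* we are given a $k$-uniform hypergraph with $s$ parts of $X$ vertices each. We must decide whether one vertex can be chosen from each part so that every $k$ of the chosen vertices form an edge. Exhaustive search takes time $O(X^s)$.

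We let each level choose a vertex, and use passive sites to test the edges.

**Theorem 15** *Fix $d\ge3$, $s>k\ge2$ and $\nu>s/(d+1)+k$. In time $O(X^\nu)$, an instance of $(s,k)$-hyperclique can be converted into a weighted set of $O(X^\nu)$ points in $\mathbb R^d$ and a threshold. Coordinates and weights are integers of $O(\log X)$ bits. A hyperclique exists if and only if some partition costs less than the threshold.*

**Proof:** Use one variable $h_I$, after $h_1,\dots,h_s$, for each $k$-subset $I\subset\{1,\dots,s\}$. Let $J_l$ consist of $l+1,\dots,s$ together with those $I$ that do not contain $l$. Choose $V_l$ and $U_l$ as in Section 3.6.

*Encoding the vertices.* Let $\Gamma_l$ be the set of combinations of a fixed basis of $V_l^+(D_l)$ with coefficients in $\{1,\dots,m_l\}$. By Lemma 9, $M^{1-\delta}\le|\Gamma_l|=O(M^{1+\delta})$. Put

$$\Gamma=\Big\{\sum_l\kappa^{2l}\gamma_l:\ \gamma_l\in\Gamma_l\Big\}.$$

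We use parameters $\gamma^{(4)},\dots,\gamma^{(d)}\in\Gamma$, and none when $d=3$. The *choice* at level $l$ is the tuple $(u_l,\gamma_l^{(4)},\dots,\gamma_l^{(d)})$. The number of choices is at least $M^{(1-\delta)(d+1)}$ and is $O(M^{(1+\delta)(d+1)})$. Take $M=\lceil X^{1/((1-\delta)(d+1))}\rceil$, and map the choices at level $l$ onto the vertices of part $l$.

*The sites.* The sites of levels $1,\dots,s$ have the prescribed charges, as in Theorem 10. For each $I$, add $2^{d-3}$ passive copies of the site $A^+$ formed with $h_I$. They correspond to the choices of signs in

$$\mu_f^{(a)}=\pm(h_I^a+h_I^{-a}),\qquad 4\le a\le d .$$

At all other sites put $\mu_f^{(a)}=0$. The allowed $l$-th readings of a passive site $f$ are the values of

$$\eta_l=\langle f,v(u_l)\rangle+\sum_a\mu_f^{(a)}\gamma_l^{(a)}, \tag{13}$$

and its charges are given by (7).

If $l\notin I$, then (13) lies in $V_l^+(D_l+d)$. As in (12), it takes $O(M^{1+\delta})$ values.

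If $l\in I$, then (13) determines the choice at level $l$. To see this, write $v(u_l)=v(\alpha,\varepsilon\beta)$. The elements $\alpha,\beta,\gamma_l^{(a)}$ do not involve $h_I$, and (13) is $\mathbb Q$-linear in them. Suppose they are not all zero, and consider the least $\varepsilon$-order among $\alpha$, $\varepsilon^2\beta$ and the $\gamma_l^{(a)}$. At that order, their coefficients appear in (13), up to sign, as the coefficients of $h_I^{-1}$, $h_I^3$ and $h_I^a$ respectively. So (13) is nonzero, and the map is injective.

Thus every set of charges, and also $\Gamma$, has $O(M^{(1+\delta)(s+k(d+1))})$ elements.

*The energy.* Put $\psi_a(\gamma)=\frac\kappa2\gamma^2\sum_f(\mu_f^{(a)})^2$, and

$$E^*(z,\gamma)=E(z)+\sum_a\Big(\psi_a(\gamma^{(a)})-\gamma^{(a)}\sum_f\mu_f^{(a)}z_f\Big).$$

Let $\tilde z_f=z_f-\kappa\sum_a\mu_f^{(a)}\gamma^{(a)}$. This is again the charge of a label, though perhaps not an allowed one.

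All sign patterns occur, so $\sum_f\tilde z_ff=\sum_fz_ff$, and $\sum_f\mu_f^{(a)}\mu_f^{(a')}=0$ for $a\ne a'$. Since passive sites have cost $z_f^2/(2\kappa)$, completing the square gives $E^*(z,\gamma)=E(\tilde z)$.

Proposition 8 holds for arbitrary labels. Together with (9), it shows that the zeros of $E^*$ correspond exactly to the tuples of $s$ choices, with passive readings given by (13). All other values of $E^*$ are positive and $\gg\kappa^{4s+2}$.

*The edges.* A charge of a passive site for $I$ determines a vertex in each part $l\in I$. If these $k$ vertices do not form an edge, add $\kappa^{4s+2}$ to the cost of that charge. Convexity is preserved, because the margins in (8) have $\kappa$-order at most $4s+1$. Now $\min E^*=0$ if there is a hyperclique, and $\min E^*\ge\kappa^{4s+2}$ otherwise.

*The point set.* Pass to real numbers. Apply Lemma 12 once for each $a=4,\dots,d$, and then apply Lemma 2, keeping the total error below a small fraction of the gap $\kappa^{4s+2}$. The appendix shows that this can be done with $O(\log M)$-bit numbers, in time $M^{(1+\delta)(s+k(d+1))}(\log M)^{O(1)}$. For small $\delta$ this is $O(X^\nu)$. □

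**Corollary 16** *Suppose that for some $d\ge3$ and $0<c\le1$, the least cost of a partition of $n$ weighted points in $\mathbb R^d$, given by $b$-bit integers, can be computed in time $n^{d+1-c}b^{O(1)}$. Then for every $k$, and all sufficiently large $s$, the $(s,k)$-hyperclique problem can be solved in time*

$$O\big(X^{(1-c/(2d+2))s}\big).$$

**Proof:** Take $\nu=s/(d+1)+k+1$. The exponent of $X$ is then $(1-c/(d+1))s+O(kd)$. □

Fischer [7] has recently solved the hyperclique problem in time $O(X^{(1-c_k)s})$ with $c_k>0$; see also [5]. We know of no algorithm whose saving is bounded away from zero as $k$ grows. Unless one exists, the exponent in Theorem 12 of [15] is optimal for weighted sets in every dimension $d\ge3$.

# 6 Discussion

For $d\ge3$, neither the antichain property nor $j$-stability for any fixed $j$ reduces the worst-case number of candidates by a power of $n$. Our results leave room for a saving of a factor $n^{o(1)}$.

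The weights cannot be removed from our construction by repeating points. The early levels contain few points but carry almost all the weight outside the anchors, and this is what holds them rigid. We make no claim about the number of stable partitions, or the running time, for uniform weights.

In the plane, the exponent of the largest antichain lies between $5/2$ and $3$. We have not determined it, nor the corresponding exponent for stable partitions. It would also be interesting to extend the construction to more than two clusters, where several separating spheres depend on the same cluster.

# 7 Appendix: numbers of logarithmic length

We complete the proof of Theorem 15. All constants here depend only on $d,s,k,\delta$.

Let $\mathbf c$ be a finite list of the elements of $\mathbb K$ used before $M$ is chosen. It includes $\frac12$, $\varepsilon^{\pm1}$, $\kappa$, the coordinates of the sites and digits, the chosen bases, the $\mu_f^{(a)}$, and the coefficients of $Y_f,Z_f,C_f$.

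Every charge, cost and value of $E^*$ is a polynomial in $\mathbf c$ of bounded degree, with integer coefficients of size $M^{O(1)}$. The properties we need are sign conditions on polynomials of the same kind: the conditions defining sites, the ordering of the charges and of $\Gamma$, convexity, and the comparison of $E^*$ with $0$ and $\kappa^{4s+2}$. Let $D$ bound all these degrees.

The values at $\mathbf c$ of rational polynomials of degree at most $D$ form a finite dimensional space. Elimination on leading monomials gives a basis

$$P_1(\mathbf c)\gg P_2(\mathbf c)\gg\cdots\gg P_r(\mathbf c)$$

of positive elements. Scale it so that every monomial of degree at most $D$ equals, at $\mathbf c$, an integer combination of the $P_i$.

For $B\ge1$, impose on a real vector $\mathbf x$ these same finitely many identities, together with

$$P_i(\mathbf x)>B\,P_{i+1}(\mathbf x)\quad(i<r),\qquad P_r(\mathbf x)>0 .$$

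By Tarski's principle there is a real solution for every integer $B$, and hence for every $B\ge1$.

We use two standard facts [3, 6]. A family of nonempty semialgebraic sets defined over $\mathbb Q$ has a semialgebraic choice function defined over $\mathbb Q$. A semialgebraic function of one variable $B$ is eventually zero, or eventually lies between $B^{-O(1)}$ and $B^{O(1)}$ in absolute value.

Let $\mathbf c(B)$ be such a choice of solution. For large $B$, each coordinate is a specified real root of a fixed polynomial with coefficients in $\mathbb Z[B]$. It can therefore be computed to $O(\log B)$ bits in time $(\log B)^{O(1)}$.

Each quantity of interest has the form $\sum_in_iP_i$, with the same integers $n_i$ at $\mathbf c$ and at $\mathbf c(B)$. These satisfy $|n_i|\le H$ for some $H=M^{O(1)}$. Take $B=M^{O(1)}$ with $B\ge4H+1$. In both fields, the sign of the quantity is that of its first nonzero $n_i$. If the quantity is nonzero, its real value has magnitude at least $\frac34P_r(\mathbf c(B))\ge M^{-O(1)}$.

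All the sign conditions therefore hold over $\mathbb R$. All the data are at most $M^{O(1)}$, and all the required gaps, as well as the numbers $a_f$ and $\varepsilon$, are at least $M^{-O(1)}$. The proofs of Lemmas 2 and 12 then allow $L=M^{O(1)}$ in each of their boundedly many applications.

Take the threshold to be $C_L+\frac12\kappa^{4s+2}$, with $\kappa$ now real. The constant $C_L$ is obtained to sufficient accuracy by comparing the cost of any one partition $\Pi(z)$ with the energy of $z$. That cost takes linear time to compute from the total weights and the first and second moments of its clusters.

Round all coordinates and weights to $O(\log M)$ bits, finely enough to keep the weights positive and preserve the gap, and scale them to integers. Any coincident points may be merged. By the averaging argument of Proposition 3, this does not change the least cost.

Finally, the readings at one level are listed by running through its $O(M^{(1+\delta)(d+1)})$ choices and sorting their integer coordinates. The labels of a site form a product of such lists. The whole conversion therefore takes the time claimed in Section 5. □
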